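# From $K^2$ to $K$: The Optimal Sample Overhead of Confidence Intervals for Importance Weights in Label Shift

Claude

*Autonomous unpublished manuscript*

## Abstract

Li, Han and Ma recently constructed the smallest region for label shift importance weights that contains every solution allowed by entrywise confidence intervals for the confusion matrix. We determine how far this method can be improved. We compare a procedure, instance by instance, with the shortest valid interval designed for that instance, and ask how many times more data it needs. With $K$ classes, the best possible factor is $K$, up to logarithms. The upper bound comes from a new polynomial-time procedure with finite-sample coverage. It needs no assumption on the accuracy of the classifier or the rank of the confusion matrix. The lower bound holds for all procedures, and for the source and target samples separately. The entrywise method needs a factor of at least order $K^2$, even with simplex constraints added. Both lower bounds hold for balanced source classes and a classifier that is 99% accurate on every class.

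## 1 Introduction

Under label shift, the class proportions change between a labeled source domain and an unlabeled target domain, while the distribution within each class stays fixed. The ratios of target to source proportions, called importance weights, determine how classifiers and prediction sets should be corrected. They solve a linear system $C\omega=q$, where $C$ is the joint confusion matrix of a classifier and $q$ is the distribution of its target predictions [2, 3].

Finite-sample inference is difficult because both $C$ and $q$ are estimated. Si et al. [4] pass entrywise intervals through Gaussian elimination. Li, Han and Ma [1] replace elimination by matrix constraints and linear programming (MaC-LP). Their region contains exactly the weights that the entrywise intervals allow. They stress that this optimality is relative to those intervals, and they describe their construction as a compromise between tightness and tractability.

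In this work, we measure the cost of that compromise and find how much of it can be removed. Our contributions are the following.

- **A procedure with overhead $K$.** We introduce inverse-wealth sampling (IWS). It uses $K$ times more data than a competitor, up to logarithms, and comes within a constant factor of the competitor's length. This holds against every valid competitor at every instance, apart from a small additive term for majority classes (Theorem 3.3).
- **A matching lower bound.** Any procedure with such a guarantee needs order $K/\log K$ times more target data and order $K/\log^3K$ times more source data (Theorem 4.1).
- **A separation from matrix constraints.** MaC-LP needs at least order $K^2$ times more source data. Other entrywise intervals, other allocations of the error level, and simplex constraints do not help (Theorem 4.2).

## 2 Problem formulation and our goal

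**Basic notation.** Let $K\ge2$. An *instance* $\theta=(p,A,\pi)$ consists of positive source proportions $p$, target proportions $\pi$, and a $K\times K$ matrix $A$. The column $A_j$ is the law of the predicted label in class $j$. Thus
$$C=A\,\mathrm{diag}(p),\qquad q=A\pi,\qquad \omega_j=\pi_j/p_j .$$
A procedure sees $m$ independent pairs (predicted label, true label) with law $C$, and $n$ independent predicted labels with law $q$. It may be randomized. For nonnegative arrays we write $h^2(x,y)=\sum_i(\sqrt{x_i}-\sqrt{y_i})^2$ and $|x|=\sum_ix_i$.

**Valid intervals.** By symmetry we consider $\omega_1$. Fix $\delta\in(0,0.1]$. An interval procedure $I$ is *valid* if $\mathbb P_\theta(\omega_1\in I)\ge1-\delta$ for every instance. Its length at $\theta$ is
$$\ell_I(\theta)=\inf\{\ell:\ \mathbb P_\theta(\mathrm{length}(I)\le\ell)\ge3/4\}.$$

**Our goal: compete at every instance.** Let $\ell^*(\theta;m_0,n_0)$ be the infimum of $\ell_I(\theta)$ over all valid procedures with sample sizes $(m_0,n_0)$. The competitor may be designed for $\theta$, but it must be valid everywhere. We seek one valid procedure, with sample sizes $(m,n)$, whose length is $O(\ell^*(\theta;m_0,n_0))$ for all $\theta$. We call $m/m_0$ and $n/n_0$ its source and target *overheads*.

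## 3 Finite-sample intervals with overhead $K$

### 3.1 Preparation: indistinguishable instances

Define the two-point modulus
$$\Delta(\theta;m_0,n_0)=\sup_{\theta'}\Big\{|\omega_1'-\omega_1|:\ m_0h^2(C,C')+n_0h^2(q,q')\le\tfrac1{16}\Big\}.$$
The following fact is standard [8]. Its proof is in Appendix B.1.

**Proposition 3.1.** $\Delta(\theta;m_0,n_0)\le\ell^*(\theta;m_0,n_0)$.

It therefore suffices to exclude the values of $\omega_1$ that no nearby instance produces. A direct search over nearby instances is a nonconvex problem, because $A$ and $\pi$ both vary. Our procedure avoids that search.

### 3.2 IWS: inference via inverse-wealth sampling

To test a value of $\pi_1$, we read the observations one at a time and bet on their predicted labels. Each other class $j$ has its own wealth $L_j$, and the target shares a wealth $L_0$ with class 1. We read from each class at a rate inversely proportional to its wealth. This makes $L_0+\sum_{j\ne1}\pi_jL_j$ a fair game, although the $\pi_j$ are unknown.

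**Constants.** Let $R$ be the smallest power of two with $R\ge100Kmn/\delta$. Put
$$\Lambda=\log_2R,\qquad H=60K\Lambda,\qquad \Gamma=\{0\}\cup\{\pm2^e:\ e\in\mathbb Z,\ -\Lambda-2\le e\le\Lambda\}.$$
Let $m_j$ be the number of source observations in class $j$. Call $j$ *rare* if $m_j<100H\Lambda$. If class 1 is rare, return $[0,\infty)$.

**Streams.** Stream 0 lists the target predictions. For each class $j$ that is not rare, stream $j$ lists the source predictions in that class. If there are rare classes, one artificial stream $*$ represents all of them, and we set $m_*=m$. Let $\mathcal J$ be the set of streams other than 0 and 1, so that $1\le|\mathcal J|\le K-1$. For $j\in\mathcal J$, put $N_j=\lfloor m_j/\Lambda\rfloor\ge100H$.

**Test of a value $\vartheta\in(0,1]$.** Give the streams the initial *stakes*
$$c_0=-1/n,\qquad c_1=\vartheta/m_1,\qquad c_j=1/R\quad(j\in\mathcal J).$$
Set $L_0=L_j=E_{i\lambda}=1$ for all $j\in\mathcal J$, $i\in[K]$ and $\lambda\in\Gamma$. A bet $\lambda\in\Gamma$ is *active* if $\lambda c_s\ge-1/2$ for every stream $s$. Repeat the following round.

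1. For each $i$, compute $u_i=\sum_{\lambda\text{ active}}\lambda E_{i\lambda}\big/\sum_{\lambda\in\Gamma}E_{i\lambda}$.
2. Choose a stream $s$ with probability proportional to $v_s$, where
$$v_0=\frac n{L_0},\qquad v_1=\frac{m_1}{L_0},\qquad v_j=\frac1{c_jL_j}\quad(j\in\mathcal J).$$
3. Read its next symbol $i$. If $s=*$, take an $i$ that minimizes $u_i$.
4. Multiply $E_{i\lambda}$ by $1+\lambda c_s$ for every active $\lambda$. Multiply the wealth of $s$ by $1+c_su_i$. This wealth is $L_0$ if $s\in\{0,1\}$, and $L_s$ otherwise.
5. If $s\in\mathcal J$, multiply $c_s$ by $1+1/N_s$.
6. *Reject* if $L_0\ge6/\delta$. Otherwise, *accept* if stream 0 or 1 is used up, or if $N_jc_j>2$ for some $j\in\mathcal J$.

**Output.** Run the test for every $\vartheta\in\{R^{-2},2R^{-2},\dots,1\}$ on the same data. Return the smallest interval containing all ratios $x/\tilde p$, where $x\in[\vartheta-R^{-2},\vartheta]$ for an accepted $\vartheta$ and
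$$\big|\sqrt{\tilde p}-\sqrt{m_1/m}\big|\le\sqrt{\Lambda/m}.$$

The next theorem is proved in Appendix B.2.

**Theorem 3.2.** IWS is valid for all $K,m,n$. It runs in expected time polynomial in $K,m,n$ and $1/\delta$.

### 3.3 Analysis: length of the intervals

Streams with large wealth are almost never read. The product of the wealths therefore stays below $R^{O(K)}$ until the test rejects. That product is also the total return of the bets, so acceptance means that no fixed bets would have earned much. By convex duality, a nearby instance then has $\pi_1'\approx\vartheta$. Appendix B.3 gives the proof.

**Theorem 3.3.** There is an absolute constant $\kappa$ with the following property. Suppose that
$$m\ge\kappa K\Lambda^2m_0,\qquad n\ge\kappa K\Lambda n_0 .$$
Then at every instance $\theta$, with probability at least $1-\delta$, the IWS interval has length at most
$$3\Delta(\theta;m_0,n_0)+\frac{\omega_1}{\sqrt{\min(n_0,m_0p_1)}} .$$
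If $p_1,\pi_1\le1/2$, the second term can be omitted, and hence $\ell_{\rm IWS}(\theta)\le3\,\ell^*(\theta;m_0,n_0)$.

The diameter bound of [1, Theorem 3.5] requires every matrix in the confidence box to be invertible. Theorem 3.3 also covers singular matrices, unseen classes, and weights that are identified only through nonnegativity.

### 3.4 Downstream task: prediction sets

Run IWS for each class at level $\delta/K$. The product of the intervals contains $\omega$ with probability at least $1-\delta$. Since $\Delta$ does not depend on the level, each side still satisfies Theorem 3.3, with $\Lambda$ at most doubled. This box can be used in the conformal construction of [1], whose Theorem 3.7 gives coverage $1-\alpha-\delta$ at nominal level $1-\alpha$.

## 4 Lower bounds

Call an instance *benign* if $\omega_1=0$ and, for all $j$, $p_j=1/K$ and $A_{jj}\ge0.99$. In this section $m_0=n_0=K^{20}$. We have not optimized this exponent.

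### 4.1 Objective (i): no procedure improves the exponent

The first example hides a large set of predicted labels that together show class 1 to be absent. A competitor designed for the instance pools these labels. A general procedure cannot tell whether such a set exists. The proof is in Appendix B.5.

**Theorem 4.1.** Fix $B\ge1$. There is $\beta=\beta(B,\delta)>0$ such that the following holds for all large $K$. Let $I$ be any valid procedure whose sample sizes satisfy
$$\text{(a)}\ \ n\le\frac{\beta Kn_0}{\log K}\qquad\text{or}\qquad\text{(b)}\ \ m\le\frac{\beta Km_0}{\log^3K}.$$
The other sample size is arbitrary. Then $\ell_I(\theta)>B\,\ell^*(\theta;m_0,n_0)$ at some benign $\theta$.

### 4.2 Objective (ii): matrix constraints need $K^2$

An *entrywise procedure* computes intervals for the entries $C_{ij}$ from the source data, and intervals for the entries $q_i$ from the target data. The intervals are arbitrary, provided that their error probabilities are always at most fixed levels $\delta_{ij},\delta_i$ summing to $\delta$. The procedure reports the range of $\omega_1'$ over all $\omega'\ge0$ that solve $C'\omega'=q'$ for some $(C',q')$ within the intervals. It may also impose the simplex constraints $|C'|=|q'|=1$.

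This class contains MaC-LP and the simplex refinement discussed in [1, Appendix B]. The following theorem is proved in Appendix B.6.

**Theorem 4.2.** Fix $B\ge1$. There is $\beta=\beta(B,\delta)>0$ such that, for all large $K$, some benign $\theta$ has the following property. Every entrywise procedure $I$ with $m\le\beta K^2m_0$ and arbitrary $n$ satisfies $\ell_I(\theta)>B\,\ell^*(\theta;m_0,n_0)$.

At this instance IWS reaches length $3\ell^*$ with $O(K\log^2K)\,m_0$ labeled observations. It thus needs fewer labels than MaC-LP by a factor of at least order $K/\log^2K$. The lower bound also applies to interval Gaussian elimination whenever that method is defined, because its region is larger [1, Corollary 3.4].

## 5 Discussion

The sample overhead of matrix constraints can be reduced to the first power of $K$, in polynomial time, and no smaller power is possible.

Logarithmic gaps remain between Theorems 3.3 and 4.1. The constants and the grid in IWS are chosen for the proof, and we make no claim about its practical performance. Overhead is a worst-case ratio, so MaC-LP may be shorter at particular instances. Finally, all procedures here see the features only through a fixed classifier.

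## Appendix A. Details of related work

**Intervals under label shift.** Besides [1, 4], Angelopoulos et al. [5] construct intervals through the confusion matrix and observe that they become more conservative as $K$ grows. Choi [6] extends the entrywise constraints of [1] to rectangular tables. We know of no earlier bound on the overhead studied here.

**Instance-wise benchmarks.** The benchmark $\ell^*$ follows Cai, Low and Xia [7], and the modulus follows Donoho and Liu [8]. Juditsky and Nemirovski [9] obtain near-minimax intervals by convex programming when the observation law is affine in the parameter. That setting covers a known matrix $A$. Our model is bilinear in $(A,\pi)$.

**Betting and adaptive sampling.** IWS uses testing by betting [10] and Cover's mixture over constant bets [11]. Adaptive choice among several samples appears in stratified inference [12] and in multi-distribution learning [13]. Step 2 is modeled on the log-barrier bandit update [14]. The new parts are the use of this rule to remove the nuisance proportions from a test, and the resulting length bound.

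**Moment matching.** Theorem 4.1 uses the moment-matching method [15], in the form that Wu and Yang [16] developed for support size. Lemma B.2 is a version of their argument. A related effect for testing an orthant appears in [17]. Our contribution there is the embedding into accurate classifiers, for both samples.

## Appendix B. Proofs

### B.1 Proof of Proposition 3.1

Total variation is at most $h$, and $h^2$ is subadditive over products. For any $\theta'$ in the definition of $\Delta$, the two data laws are therefore within $1/4$ in total variation. Suppose that a valid $I$ has length at most $\ell$ with $\mathbb P_\theta$-probability at least $3/4$. With probability at least $3/4-\delta-(\delta+1/4)>0$, it has this length and contains both $\omega_1$ and $\omega_1'$. Hence $|\omega_1'-\omega_1|\le\ell$. ∎

### B.2 Proof of Theorem 3.2

**Termination.** After $r$ readings of $j\in\mathcal J$ we have $c_j\ge2^{r/N_j}/R$. So the test stops after at most $N_j\Lambda\le m_j$ such readings. No stream is read past its end, and there are at most $n+2m\le R/K$ rounds.

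In Step 4, the factor $1+c_su_i$ is the ratio of the new and old values of $\sum_\lambda E_{i\lambda}$. It is at least $1/2$, and at all times
$$L_0\prod_{j\in\mathcal J}L_j=\prod_{i=1}^K\frac1{|\Gamma|}\sum_{\lambda\in\Gamma}E_{i\lambda}.\tag{1}$$
The stakes and the $E_{i\lambda}$ are rationals of polynomial length. Each wealth is a product of at most $R$ of the ratios just described, so it also has polynomial length. This proves the time bound.

**Coverage.** Condition on the true source labels, and assume that class 1 is not rare. The real streams are then independent i.i.d. sequences with laws $q$ and $A_j$. Consider a grid point with $\pi_1\in[\vartheta-R^{-2},\vartheta]$. Let $\pi_*$ be the total target proportion of the rare classes, and put
$$Z=L_0+\sum_{j\in\mathcal J}\pi_jL_j,\qquad v=\sum_sv_s .$$
Given the past, the expected change of $Z$ in one round is
$$\frac1v\Big(-u^\top q+\vartheta\,u^\top A_1+\sum_{j\in\mathcal J\setminus\{*\}}\pi_j\,u^\top A_j+\pi_*\min_iu_i\Big)\le\frac{(\vartheta-\pi_1)\,u^\top A_1}{v}\le\frac ZR .$$
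The first inequality uses $q=A\pi$. The second uses $\|u\|_\infty\le R$ and $1/v\le L_0$.

Thus $(1+1/R)^{-t}Z_t$ is a nonnegative supermartingale with initial value at most 2. By Ville's inequality, this grid point is rejected with probability at most $2e\delta/6<0.91\delta$.

Binary relative entropy dominates $h^2$, so Chernoff's bound gives
$$\mathbb P\big(|\sqrt{m_j}-\sqrt{mp_j}|>\sqrt\Lambda\big)\le2e^{-\Lambda}\le2/R.\tag{2}$$
Applying (2) with $j=1$, the total probability of missing $\omega_1$ is at most $\delta$. ∎

### B.3 Proof of Theorem 3.3

Write $\Delta=\Delta(\theta;m_0,n_0)$ and $\mu_0=\min(n_0,m_0p_1)$. All implied constants are absolute and do not depend on $\kappa$.

**Step 1: three bounds on the modulus.** We use $h^2(x,y)\le\|x-y\|_1$. Moving target mass $1/(100n_0)$ into or out of class 1 shows that
$$\Delta\ge1/(100n_0p_1).\tag{3}$$
If $m_0p_1\le1/100$, we can make $\pi_1'$ positive in this way and also send $p_1'$ to zero. Then $\Delta=\infty$, and there is nothing to prove. So assume that $\mu_0>1/100$.

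Suppose that $p_1,\pi_1\le1/2$. Multiplying $\pi_1$ by $1+\eta$ and rescaling the other proportions gives $h^2(q,q')\le\eta^2$. Multiplying $p_1$ by $1-\eta$ in the same way gives $h^2(C,C')\le2p_1\eta^2$. Take $\eta=1/(20\sqrt{n_0})$ in the first case and $\eta=1/(20\sqrt{m_0p_1})$ in the second. This yields
$$\omega_1/\sqrt{\mu_0}\le20\Delta\qquad\text{if }p_1,\pi_1\le1/2.\tag{4}$$

**Step 2: a good event.** By (2), except with probability $2K/R$, we have $|\sqrt{m_j}-\sqrt{mp_j}|\le\sqrt\Lambda$ for all $j$. Condition on source labels with this property. Rare classes then have $p_j=O(H\Lambda/m)$, and the others have $m_j\ge mp_j/2$. For large $\kappa$, class 1 is not rare, and
$$\varepsilon:=\sqrt{H/\min(n,m_1)}=O\big((\kappa\mu_0)^{-1/2}\big)\le1/10 .$$

In round $t$ of a test, let $s_t$ be the chosen stream and $\gamma_t$ its stake. Let $b_t$ be the law of the symbol, given the past and $s_t$. Let $N_0,N_1$ be the total numbers of readings of streams 0 and 1. Put $\psi(x)=x/(1+x)$ for $x>-1$. Each of the following statements holds for all $R^2$ tests at once, except with probability $1/R$.

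*(i) No stream $j\in\mathcal J$ is read while $L_j\ge R^6$.*

Such a stream has $v_j\le R^{-5}$, whereas $v_0\ge1/R$ before rejection. It is therefore chosen with probability at most $R^{-4}$. There are at most $R^3$ triples of test, round and stream.

*(ii) For every $i$, and every $\lambda$ that is active at the end,*
$$\log E_{i\lambda}\ge\sum_tb_t(i)\,\psi(\lambda\gamma_t)-4\log R .$$

While $\lambda$ is active, $1/E_{i\lambda}$ is multiplied in round $t$ by a factor with conditional mean $1-b_t(i)\psi(\lambda\gamma_t)$. Hence $E_{i\lambda}^{-1}\exp\sum_tb_t(i)\psi(\lambda\gamma_t)$ is a supermartingale, where the sum is over rounds in which $\lambda$ is active. Apply Markov's inequality and $K|\Gamma|\le R$. Stakes never shrink, so a bet that is active at the end was active throughout.

*(iii) $|N_0/n-N_1/m_1|\le\varepsilon$.*

The successive choices between streams 0 and 1 are independent coins with odds $n:m_1$. The difference in question is thus a partial sum of at most $n+m_1$ independent centered variables. They are bounded by $1/\min(n,m_1)$ and have total variance at most $2/\min(n,m_1)$. Bernstein's maximal inequality bounds the failure probability of one test by $2e^{-H/5}\le R^{-3}$.

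The total failure probability is at most $(2K+3)/R\le\delta$. From now on assume (i)–(iii), fix an accepted $\vartheta$, and let $c_s$ denote the final stakes.

**Step 3: no fixed bets earn much.** One round multiplies a wealth by at most $1+R\le R^2$. By (i), all final wealths are at most $R^8$. Then (1) gives, for all $\lambda_1,\dots,\lambda_K\in\Gamma$,
$$\sum_i\log E_{i\lambda_i}\le9K\log R.\tag{5}$$

For $j\in\mathcal J$, Step 5 of the test gives $\sum_{t:s_t=j}\gamma_t=N_j(c_j-1/R)$. Put $P_0=q$, and $P_j=A_j$ for the real source streams. Define a probability vector $P_*$ by
$$N_*c_*P_*=\sum_{t:s_t=*}\gamma_tb_t+(N_*/R)\,e_1,$$
where $e_1$ is the first basis vector. For every $j\in\mathcal J$, the vector $d_j=N_jc_jP_j-\sum_{t:s_t=j}\gamma_tb_t$ then has entries in $[0,N_j/R]$.

On the interval $\{\lambda:\lambda c_s>-1\text{ for all }s\}\subset(-R,n)$, define
$$F_i(\lambda)=\sum_sN_sP_s(i)\,\psi(\lambda c_s),\qquad H_i=\sup_\lambda F_i(\lambda).$$
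The function $\psi$ is concave, with $\psi(0)=0$ and $\psi(x)\le\min(x,1)$. In particular, $\psi(\lambda\gamma_t)\ge(\gamma_t/c_{s_t})\,\psi(\lambda c_{s_t})$. For $\lambda$ active at the end, it follows that
$$\sum_tb_t(i)\psi(\lambda\gamma_t)\ge F_i(\lambda)-\sum_{j\in\mathcal J}d_j(i)\frac{\psi(\lambda c_j)}{c_j}\ge F_i(\lambda)-\frac{2mn}R\ge F_i(\lambda)-1.\tag{6}$$

We claim that some active $\lambda_i\in\Gamma$ has $F_i(\lambda_i)\ge H_i/4-1$. If $H_i\le4$, take $\lambda_i=0$. Otherwise choose $\lambda$ with $F_i(\lambda)\ge H_i-1>1$. The stopping rule gives $\sum_sN_s|c_s|\le3K+2\le R$, so $F_i(\lambda)\le R|\lambda|$ and $|\lambda|\ge1/R$. Some $\lambda_i\in\Gamma$ therefore lies between $\lambda/4$ and $\lambda/2$. It is active, and concavity gives $F_i(\lambda_i)\ge F_i(\lambda)/4$. This proves the claim.

Combining the claim with (ii), (5) and (6), we obtain
$$\sum_iH_i\le4(13K\log R+2K)\le H.\tag{7}$$

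**Step 4: duality.** For $b\ge0$,
$$\inf_{y\ge0}\big\{(\sqrt y-\sqrt b)^2+xy\big\}=b\,\psi(x)\qquad(x>-1).$$
The infimum is $-\infty$ for $x<-1$, and at $x=-1$ it equals the limit from the right. Thus $H_i$ is the value of the Lagrange dual of the convex program
$$\text{minimize }\sum_s\Big(\sqrt{y_s(i)}-\sqrt{N_sP_s(i)}\Big)^2\quad\text{subject to }\sum_sc_sy_s(i)=0,\quad y_s(i)\ge0 .$$
The stakes have both signs, so there is a strictly positive feasible point and strong duality holds. The objective is coercive, so the minimum is attained. By (7), there are nonnegative vectors $y_s$ with
$$\frac{y_0}n=\sum_{s\ne0}c_sy_s,\qquad\sum_sh^2(y_s,N_sP_s)\le H.\tag{8}$$
The triangle inequality then gives $\big|\sqrt{|y_s|}-\sqrt{N_s}\big|\le\sqrt H$ for every $s$.

Suppose that $N_jc_j>2$ for some $j\in\mathcal J$. Then $c_j|y_j|>2(0.9)^2$, while $|y_0|/n\le(1.1)^2$. This contradicts (8). The test therefore accepted because stream 0 or 1 was used up. By (iii), both $N_0/n$ and $N_1/m_1$ lie in $[1-\varepsilon,1]$. Hence $|y_0|/n$ and $|y_1|/m_1$ both lie in $[(1-2\varepsilon)^2,(1+\varepsilon)^2]$.

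**Step 5: a nearby instance.** For $s\ne0$, set
$$A_s'=\frac{y_s}{|y_s|},\qquad\pi_s'=\frac{n\,c_s|y_s|}{|y_0|}.$$
If there are rare classes, give $(A_*',\pi_*')$ to one of them. The other rare classes keep their columns and get target proportion zero. Keep $p$ unchanged. By (8), this defines an instance $\theta'$ with $q'=y_0/|y_0|$ and $\vartheta=\pi_1'(1+O(\varepsilon))$.

Normalizing a vector at most doubles its Euclidean distance to a given unit vector. Therefore
$$N_s\,h^2(y_s/|y_s|,P_s)\le4h^2(y_s,N_sP_s).$$
Classes that are not rare have $p_j/N_j=O(\Lambda/m)$. The one altered rare class contributes at most $2p_j=O(H\Lambda/m)$ to the sum below. Consequently
$$h^2(C,C')=\sum_jp_jh^2(A_j,A_j')=O(K\Lambda^2/m),\qquad h^2(q,q')=O(K\Lambda/n).$$
For large $\kappa$, the instance $\theta'$ is admitted in the definition of $\Delta$. Hence $|\pi_1'/p_1-\omega_1|\le\Delta$.

Every $\tilde p$ used in the output equals $p_1(1+O(\varepsilon))$. Using (3), every reported ratio satisfies
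$$|x/\tilde p-\omega_1|\le(1+O(\varepsilon))\Delta+O(\varepsilon)\,\omega_1+\frac2{R^2p_1}\le1.2\,\Delta+\frac{\omega_1}{100\sqrt{\mu_0}}$$
for large $\kappa$. Doubling this bound proves the first assertion. The second follows from (4) and Proposition 3.1. ∎

### B.4 Two lemmas for the lower bounds

From here on, $K$ is large and $m_0=n_0=K^{20}$. Implied constants may depend on $\delta$, but not on $\beta\in(0,1]$.

Fix a benign $\theta$ and at most three *checks*. A check is a set of source cells or a set of target rows. Put $z=4/\sqrt\delta$. Call $\theta'$ *close* to $\theta$ if both of the following hold.

- Each entry of $(C',q')$ is within $2K^{-8}$ of the corresponding entry of $(C,q)$.
- The probabilities $P'$ and $P$ of each check satisfy $|\sqrt{P'}-\sqrt P|\le2z/\sqrt{m_0}$.

**Lemma B.1.** We have $\ell^*(\theta;m_0,n_0)\le\sup\{\omega_1':\theta'\text{ close}\}$. Every close $\theta'$ satisfies $\|\omega'-\omega\|_1=O(K^{-5})$.

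*Proof.* Let $\ell$ be the supremum. Return $[0,\ell]$ if the empirical frequencies meet the closeness conditions with half the tolerances. Otherwise return $[0,\infty)$.

For an empirical frequency $\hat P$ with mean $P$, both $\mathbb E(\hat P-P)^2$ and $\mathbb E(\sqrt{\hat P}-\sqrt P)^2$ are at most $1/m_0$. By Markov's inequality, an instance that is not close produces $[0,\ell]$ with probability at most $\max(K^{-4},z^{-2})\le\delta$. Close instances are always covered. The procedure is therefore valid. At $\theta$, it returns $[0,\infty)$ with probability at most $(K^2+K)K^{-4}+3z^{-2}\le1/4$.

In the $\ell_1$ operator norm, $A$ is within $0.02$ of the identity and $\|C'-C\|\le2K^{-7}$. Hence $\|(C')^{-1}\|\le2K$. The second claim follows from $C'(\omega'-\omega)=(q'-q)-(C'-C)\omega$ and $\|\omega\|_1=K$. ∎

**Lemma B.2** (cf. [16])**.** Let $D\ge1$ be an integer and $a=1/(4D^2)$. There are random variables $U\in[0,1]$ and $V\in[a,1]$ with $\mathbb P(U=0)=1/2$ and the following property. The Poisson mixtures with means $DU/11$ and $DV/11$ are within $2^{-D}$ in total variation. So are those with means $D(1-U)/11$ and $D(1-V)/11$.

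*Proof.* We first match the first $D$ moments, taking $U$ to be an equal mixture of 0 and a law on $[a,1]$. Suppose that this is impossible. Separating the two compact convex sets of moment vectors gives a polynomial $f$ of degree at most $D$ with
$$\tfrac12f(0)+\tfrac12\min_{[a,1]}f>\max_{[a,1]}f .$$
Shift and scale $f$ so that its range on $[a,1]$ is $[-1,1]$. Then $f(0)>3$. However, the extremal property of the Chebyshev polynomial $T_D$ gives
$$|f(0)|\le T_D\Big(\frac{1+a}{1-a}\Big)\le\Big(\frac{2D+1}{2D-1}\Big)^D\le3 .$$
So the moments can be matched. The moments of $1-U$ and $1-V$ then match as well.

Expand the exponential in each Poisson probability. All terms of degree at most $D$ cancel. The $\ell_1$ distance between the mixtures is therefore at most $\sum_{d>D}(2D/11)^d/d!\le\sum_{d>D}2^{-d}=2^{-D}$. ∎

### B.5 Proof of Theorem 4.1

A procedure may discard data. We can therefore assume that the restricted sample size, which we call $N$, is the integer part of its upper bound. In particular $N\ge K^{20}$. Put
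$$D=\lceil2\log_2K\rceil,\qquad S=\{3,\dots,K\},\qquad\gamma=0.01/|S| .$$
Let $b=D/(11N)$ in case (a), and $b=KD/(11N)$ in case (b).

**The instances.** For $W\in[0,1]^S$ and $0\le t\le b\min_iW_i/\gamma$, define $\theta(W,t)$ as follows. The source is uniform. The target proportions are $\pi_1=t$ and $\pi_i=bW_i-\gamma t$ for $i\in S$. Class 2 receives the remainder, which is $1-O(Kb)$.

Classes in $S$ are classified perfectly. Class 1 has $A_{11}=0.99$ and $A_{i1}=\gamma$ for $i\in S$. The column of class 2 depends on the case, and $A_{22}$ takes its remaining mass.

- In case (a), let $A_{12}=0.005$ and $A_{i2}=0$ for $i\in S$. Then $C$ does not depend on $(W,t)$, and $q_i=bW_i$ for $i\in S$.
- In case (b), let $A_{12}=(0.005-0.99t)/\pi_2$ and $A_{i2}=b(1-W_i)/\pi_2$ for $i\in S$. Then $q_1=0.005$ and $q_i=b$ for $i\in S$, so $q$ does not depend on $(W,t)$.

We compare two priors from Lemma B.2. Under the first, the $W_i$ are independent copies of $U$ and $t=0$. These instances are benign. Under the second, the $W_i$ are independent copies of $V$ and $t=ab/\gamma$. The weight of class 1 is then
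$$w=Kab/\gamma\asymp K^2b/D^2 .$$

**The mixtures are indistinguishable.** Only the sample of size $N$ depends on $(W,t)$. Its *small cells* are the rows $i\in S$ in case (a), and the cells $(i,2)$ with $i\in S$ in case (b). They have total probability $O(Kb)$. Every other cell either always has probability zero, or has probability at least $K^{-3}$ that varies by $O(Kb)$. We make three replacements.

1. Replace the small counts by independent Poisson counts with the same means. By Le Cam's inequality, the total variation error is $O(NK^2b^2)$.
2. Take these means to be $DW_i/11$ in case (a), and $D(1-W_i)/11$ in case (b). The error is $O(K^2Db)$.
3. Draw the remaining observations from one fixed law on the other cells. The squared Hellinger error is $O(NK^7b^2)$.

All three errors are $o(1)$, uniformly in $(W,t)$. After these replacements, Lemma B.2 puts the two mixtures within $K2^{-D}\le1/K$ of each other.

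Under the first mixture, $I$ therefore contains both 0 and $w$ with probability at least $1-2\delta-o(1)$. Moreover, $S_0=\{i\in S:W_i=0\}$ has at least $|S|/3$ elements with probability $1-o(1)$. Hence some benign $\theta$ with $|S_0|\ge|S|/3$ has $\ell_I(\theta)\ge w$.

**The competitor.** Apply Lemma B.1 at this $\theta$, checking the target rows $S_0$ and the source cells $S_0\times\{2\}$. Every close $\theta'$ has $C'(S_0\times\{1\})\ge1/(400K)$. Summing the equations $C'\omega'=q'$ over the rows in $S_0$ gives
$$\omega_1'\le400K\big\{q'(S_0)-C'(S_0\times\{2\})\,\omega_2'\big\}.\tag{9}$$

In case (a), $q(S_0)=0$, so $q'(S_0)=O(1/n_0)$. Then (9) gives $\ell^*=O(K/n_0)=O(\beta w)$.

In case (b), we have $q(S_0)=C(S_0\times\{2\})\,\omega_2=P$, where $P=b|S_0|\asymp K^2D/N$. For a close $\theta'$, both checked probabilities have relative error
$$O\big(\sqrt{K/(m_0P)}\big)=O(\sqrt\beta/D^2).$$
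The relative error of $\omega_2'$ is $O(K^{-6})$. So (9) gives $\ell^*=O(\sqrt\beta\,KP/D^2)=O(\sqrt\beta\,w)$ for large $K$.

In both cases, a sufficiently small $\beta$ completes the proof. ∎

### B.6 Proof of Theorem 4.2

Entrywise procedures may discard data, so assume that $m=\lfloor\beta K^2m_0\rfloor$. Put $b=2K^2/m$, so that $1/m_0\le\beta b$.

**The instance.** Split $\{2,\dots,K\}$ into a set $S$ of size $\lfloor K/3\rfloor$ and its complement $T$. The source is uniform. Class 1 and the classes in $T$ are classified perfectly. Each $i\in S$ has $A_{ii}=0.99$ and $A_{1i}=0.01$. The weights are
$$\omega_1=0,\qquad\omega_i=b\quad(i\in S),\qquad\omega_j=\frac{K-b|S|}{|T|}\le2\quad(j\in T).$$
This instance is benign, and $q_1=q(S)/99\le b$.

**The competitor.** Check target row 1, the target rows $S$, and the off-diagonal source cells in the rows $S$. The last set has probability zero.

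For a close $\theta'$, both $q_1'$ and $q'(S)$ are within $O(\sqrt\beta\,b)$ of their values at $\theta$. Also $\|\omega'\|_\infty\le3$, so
$$\sum_{i\in S}C_{ii}'\omega_i'\ge q'(S)-O(1/m_0).$$
For $i\in S$ we have $C_{1i}'\ge(1-O(K^{-7}))\,C_{ii}'/99$. Row 1 of $C'\omega'=q'$ now gives
$$C_{11}'\omega_1'\le q_1'-\sum_{i\in S}C_{1i}'\omega_i'=O(\sqrt\beta\,b).$$
By Lemma B.1, $\ell^*=O(\sqrt\beta\,Kb)$.

**A matrix inside the intervals.** Form $\tilde C$ from $C$ by setting every cell of $S\times T$ to $1/m$, and subtracting $|S||T|/m$ from cell $(1,1)$. Then $|\tilde C|=1$.

Fix $(i,j)\in S\times T$. Consider the source law that puts mass $1/m$ on this cell and equals $(1-1/m)C$ elsewhere. Under it, the cell is empty with probability $(1-1/m)^m\ge1/4$. Conditionally on that event, the sample is i.i.d. from $C$. So under $C$, the interval for this cell misses $1/m$ with probability at most $4\delta_{ij}$.

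For cell $(1,1)$, consider the source law that moves mass $|S||T|/m$ from $(1,1)$ to another diagonal cell. Its squared Hellinger distance from $C$ is $O(K^5/m^2)=o(1/m)$. So under $C$, the interval for this cell misses $\tilde C_{11}$ with probability at most $\delta_{11}+o(1)$.

With probability at least $1-5\delta-o(1)>1/4$, the intervals therefore contain all of $C$, $\tilde C$ and $q$.

**A distant feasible weight.** Put $r=K\sum_{j\in T}\omega_j/(0.99m)$, which lies in $[b/4,b]$. Define
$$\tilde\omega_j=\omega_j\quad(j\in T),\qquad\tilde\omega_i=b-r\quad(i\in S),\qquad\tilde\omega_1=\frac{0.01\,|S|\,r}{K\tilde C_{11}}\ge\frac{|S|\,b}{400}.$$
Then $\tilde\omega\ge0$, and direct substitution gives $\tilde C\tilde\omega=q$. On the event above, the reported range contains both 0 and $\tilde\omega_1$, with or without the simplex constraints. Hence $\ell_I(\theta)\ge\lfloor K/3\rfloor b/400$, which exceeds $B\ell^*$ when $\beta$ is small. ∎
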